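\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Complexity of One-Dimensional Weight-Tied DNNs:\\
Infinite-Width Theory Far Beyond Depth $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
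\maketitle

\begin{abstract}
We study a one-dimensional deep network that applies a single Gaussian $n\times n$ layer $L$ times. The activation is a sigmoid, such as $\tanh$ or a difference of two ReLUs. For every gain above one, infinite-width theory predicts Gaussian pre-activations and chaotic expansion at an explicit rate $\lambda>1$. We prove that the finite network, with no added noise, obeys both predictions at all but a vanishing fraction of inputs up to depth $\exp(n^{c})$. The conditioning argument behind such predictions exhausts the weights after $n$ layers. At every larger depth the predictions still hold on a set of inputs of measure $e^{-o(L)}$. Consequently, with high probability, the ReLU version has at least $\lambda^{(1-o(1))L}$ linear regions simultaneously for all $L\ge n$. At any given such depth, as many regions are needed to approximate it within a fixed tolerance.
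\end{abstract}

\section{Introduction}

A deep neural network (DNN) with ReLU activations can have a number of linear regions that is exponential in its depth \cite{montufar,telgarsky}. When all weights are independent and He-scaled, the typical number along a line is only about the number of neurons \cite{hr1}. Kogan, Jananthan and Kepner \cite{kjk} computed this number from the infinite-width Gaussian process, and \"Ozkan and Hirsch \cite{oh} derived the asymptotics from the finite network at fixed depth. This leaves two questions. To what depth does an infinite-width calculation describe a finite network? And can a random network with a fixed supply of parameters turn depth into exponential complexity?

Both questions are especially hard when the layers share their weights, since a new layer then brings no new randomness. Tied weights are excluded from the bounds of \cite{hr2}. Chatziafratis, Panageas, Sanford and Stavroulakis \cite{cpss} obtained exponentially many regions, with constant probability at He scaling, when the state passed between iterations is a single number. Their proof uses points of period three, which is special to maps of an interval. For independent layers with sigmoidal activations, exponential growth was found in \cite{poole,raghu}.

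With an $n$-dimensional state, the tied network is the discrete-time form of the model of Sompolinsky, Crisanti and Sommers \cite{scs}. Infinite-width theory predicts chaos exactly when the gain exceeds one, with the Lyapunov exponent computed by Molgedey, Schuchhardt and Schuster \cite{mss}. Recent large-width calculations treat the whole Lyapunov spectrum \cite{clark,wangdai}. Rigorous mean-field limits fix the number of steps \cite{moynot}. The conditioning method of \cite{bolthausen,bayati} has been extended, for related iterations, to $n/\mathrm{polylog}\,n$ steps \cite{liwei}. Each step reveals the weight matrix in one more direction, so after $n$ steps nothing random is left.

This paper passes that barrier for every gain above one. We prove the Gaussian law and the predicted exponent for typical inputs up to stretched-exponential depth, and we prove exponential complexity at all depths.

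\S\ref{sec:background} defines the network and its infinite-width constants. \S\ref{sec:sparsity} recalls the function-adaptive measure of complexity of \cite{kjk}. The results are stated in \S\ref{sec:regions} and proved in \S\ref{sec:proof}. Four auxiliary estimates are in Appendix~\ref{app}.

\section{Background}\label{sec:background}

For $x,y\in\R^n$ put $\ip xy=\frac1n\sum_ix_iy_i$ and $\|x\|^2=\ip xx$. Functions and products of vectors act coordinatewise. We regard a vector as a random variable on $\{1,\dots,n\}$ with the uniform measure, so the \emph{law} of several vectors is their joint empirical distribution. Distances between laws are quadratic Wasserstein distances. For a set $A$ of coordinates, $|A|$ is its cardinality divided by $n$. For a subset of $\R$, $|\cdot|$ is Lebesgue measure. $Z$ is a standard Gaussian variable. \emph{With high probability} means with probability tending to one as $n\to\infty$.

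\begin{definition}
An \emph{activation} is an odd nondecreasing function $\phi\colon\R\to[-1,1]$ that is concave on $[0,\infty)$ and has $\phi'(0)=1$.
\end{definition}

We write $\phi'$ for the right derivative. The second derivative $\phi''$ is a signed measure of total variation $2$. Examples are $\tanh$ and the hard tanh $(h+1)_+-(h-1)_+-1$.

\begin{definition}
Fix a gain $g>1$ and $\sigma_b>0$. Let $W\in\R^{n\times n}$ and $w,\beta,u\in\R^n$ have independent entries with laws $\Normal(0,g^2/n)$, $\Normal(0,2)$, $\Normal(0,\sigma_b^2)$ and $\Normal(0,2/n)$, respectively. The \emph{randomly initialized weight-tied DNN} $\Phi_L\colon[0,1]\to\R$ is given by
\[
F(x)=\phi(Wx),\qquad \gamma_0(s)=\phi(sw+\beta),\qquad \gamma_t=F^t\circ\gamma_0,\qquad \Phi_L(s)=\sum_iu_i\,\gamma_L(s)_i .
\]
\end{definition}

For the hard tanh, $\Phi_L$ is a ReLU DNN with topology $(1,2n,\dots,2n,1)$. Its initialization differs from that of \cite{kjk}: the ReLUs come in pairs, and the layers are tied.

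The variance map $Q(v)=\Exp\,\phi(g\sqrt v Z)^2$ is increasing and bounded, and $Q'(0)=g^2$. It satisfies $vQ'(v)<Q(v)$ for $v>0$, because $h\phi'(h)\le\phi(h)$ for $h>0$, strictly for large $h$. So $Q$ has a unique positive fixed point $q$, which attracts $(0,\infty)$, and $Q'(q)<1$. Put
\[
\sigma=g\sqrt q,\qquad a=\Exp\,\phi'(\sigma Z),\qquad \lambda=g\big(\Exp\,\phi'(\sigma Z)^2\big)^{1/2},\qquad \psi(h)=\phi(h)-ah .
\]
If $U,U'\sim\Normal(0,\sigma^2)$ are jointly Gaussian with correlation $r$, the Hermite expansion gives
\begin{equation}\label{eq:Psi}
\Psi(r):=q^{-1}\Exp\,\phi(U)\phi(U')=\sum_{j\text{ odd}}p_jr^j,\qquad p_j\ge0,\quad \sum_jp_j=1,\quad p_1=(ag)^2,\quad \sum_jjp_j=\lambda^2 .
\end{equation}
Since $\phi$ is not linear, $ag<1<\lambda$. The proof uses both inequalities.

\section{Sparsity}\label{sec:sparsity}

The network $\Phi_L$ has $n^2+3n$ parameters at every depth. A large region count would say little if the regions were wasted on a simple function. To measure this we use the following notion from \cite{kjk}.

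\begin{definition}[minimal linear complexity]
For continuous $f\colon[0,1]\to\R$ and $\eps_0>0$, $\Lin_{\min}(f,\eps_0)$ is the least number of pieces of a continuous piecewise-linear function within uniform distance $\eps_0$ of $f$.
\end{definition}

A ReLU DNN with $D$ hidden layers of width $m$ has at most $(2m)^D$ pieces \cite{telgarsky}. A lower bound on $\Lin_{\min}(\Phi_L,\eps_0)$ is therefore a lower bound on the size of every shallower network that imitates $\Phi_L$.

\section{Linear Regions}\label{sec:regions}

Let $\Lip(F^L;x)=\limsup_{y\to x}\|F^L(y)-F^L(x)\|/\|y-x\|$. This is the operator norm of the Jacobian wherever the Jacobian exists. Put $c_0=10^{-8}$; we make no attempt to optimize it.

\begin{theorem}\label{thm:main}
Fix an activation, a gain $g>1$ and $\eta>0$. With high probability over $(W,w,\beta)$ there are measurable sets $S_L\subset[0,1]$, one for every $L\ge n$, with
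\[
|S_L|\ge\big(1-e^{-n^{c_0}}\big)^L ,
\]
such that for all $L\ge n$ and all $s\in S_L$:
\begin{enumerate}[(i)]
\item the law of the pre-activations $W\gamma_L(s)$ is within $n^{-c_0}$ of $\Normal(0,\sigma^2)$;
\item both $\|\gamma_L'(s)\|$ and $\Lip(F^L;\gamma_0(s))$ lie between $\lambda^{(1-\eta)L}$ and $\lambda^{(1+\eta)L}$.
\end{enumerate}
In particular, outside a set of inputs of measure at most $\exp(-n^{c_0}/3)$, (i) and (ii) hold simultaneously for all $n\le L\le\exp(n^{c_0}/3)$.
\end{theorem}

Thus the deterministic map $F$, started from the random state $\gamma_0(s)$ with $s$ uniform, shows the exponent $\log\lambda$ of \cite{mss} for a stretched-exponential time.

\begin{corollary}\label{cor:main}
Fix an activation, $g>1$ and $\eta>0$.
\begin{enumerate}[(i)]
\item If $\phi$ is piecewise linear, then with high probability $\Phi_L$ has at least $\lambda^{(1-\eta)L}$ linear regions for every $L\ge n$.
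\item Fix $\eps_0>0$ and any depths $L=L(n)\ge n$. With high probability $\Lin_{\min}(\Phi_L,\eps_0)\ge\lambda^{(1-\eta)L}$, while $\lambda^{(1+\eta)L}$ pieces suffice to approximate $\Phi_L$ within $\eps_0$ on $S_L$.
\end{enumerate}
\end{corollary}

\section{Proof of Main Result}\label{sec:proof}

At a late time the curve $\gamma_t$ depends on $W$ in a complicated way. A very short piece of it, however, is nearly a segment, and a segment is described by two vectors. We take a union bound over all segments. The price is a perturbation of $W$ whose Hilbert--Schmidt norm does not depend on how many orbits we follow. Chaos spreads the segment into many nearly orthogonal orbits, and the perturbation can disturb only a few of them (Proposition~\ref{prop:family}). We delete those few, and show that the remaining curve again consists of nearly straight short pieces. The deletions cost an exponentially small fraction of the inputs, and the procedure can be repeated forever (Proposition~\ref{prop:tree}).

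Following short expanding curves is a familiar method in hyperbolic dynamics \cite{dolgopyat}. Deducing Gaussian behavior from an entropy count is in the spirit of \cite{backhausz}. The bookkeeping for the deletions follows \cite{peres}.

We may assume $\eta\le1/100$, and it suffices to prove the theorem with $2\eta$ in place of $\eta$. Set
\begin{gather*}
T=\lfloor n^{10^{-7}}\rfloor,\qquad \tau=2\lceil\sqrt T\,\rceil,\qquad b=\lambda^T,\qquad K=T^2,\\
\zeta=T^{-1000},\qquad \eps=\zeta^{100},\qquad \delta=\eps^{5/4},\qquad M=\eps^{-3},\qquad \omega=n^{-1/10}\le\eps^{10}.
\end{gather*}
Positive constants $c,C$ depend only on $\phi,g,\sigma_b$. We also fix a large constant $B$, which depends on $\eta$ as well; constants $C_B$ may depend on it. Throughout, $n$ is large, and every $o(1)$ is uniform in the depth. Note that $n^C$ and $C^\tau$ are $b^{o(1)}$, and that $e^{-c\tau}$ is smaller than every power of $1/n$.

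A pair $(x,y)$ is \emph{$\delta$-typical} if the law of $(Wx,Wy)$ is within $\delta$ of the centered Gaussian law whose covariance is $g^2$ times the Gram matrix of $x,y$. We allow $x=y$. For $x\ne y$, the \emph{stretch} of the pair is $\|F(x)-F(y)\|/\|x-y\|$. The \emph{slope} of $\phi$ or $\psi$ between two vectors is the coordinatewise difference quotient, read as the derivative where the coordinates agree.

\subsection{Splitting the weight matrix}

A \emph{computation} is a sequence of vectors $y_1,\dots,y_d$, with $d\le\sqrt n$, in which each $y_l$ is a fixed measurable function of $Wy_1,\dots,Wy_{l-1}$.

\begin{definition}
A \emph{$k$-splitting} on a subspace $S$ is a decomposition $W|_S=\Gamma+\Delta$ into linear maps $S\to\R^n$ with two properties. First, $\|\Delta\|_\HS^2\le k$. Second, for all $y_1,\dots,y_4$ in the unit ball of $S$, the law of $(\Gamma y_1,\dots,\Gamma y_4)$ is within $\omega$ of the centered Gaussian law with covariance $g^2\ip{y_i}{y_j}$.
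\end{definition}

The second property gives $\|\Gamma\|_\op\le2g$ and, by H\"older's inequality,
\begin{equation}\label{eq:spread}
\|\one_A\Gamma y\|\le(2g|A|^{1/4}+\omega)\|y\|\qquad(y\in S).
\end{equation}

\begin{lemma}\label{lem:split}
For each computation and each $k>0$, a $k$-splitting on its span exists with probability at least $1-e^{-kn/(2g^2)}$.
\end{lemma}
\begin{proof}
We condition as in \cite{bolthausen,bayati}. Gram--Schmidt, with a new direction inserted whenever $y_l$ depends linearly on its predecessors, gives orthonormal vectors $e_1,\dots,e_d$. Each $e_l$ is a function of $We_1,\dots,We_{l-1}$. Hence the $n\times d$ matrix $\Xi=(We_1,\dots,We_d)$ has independent $\Normal(0,g^2)$ entries.

Let $\mathcal G$ be the closed set of $n\times d$ matrices that have the second property as maps on Euclidean $\R^d$. Fix four vectors in the unit ball of $\R^d$. The relevant Wasserstein distance is a $2n^{-1/2}$-Lipschitz function of $\Xi$. Its mean square is $O(n^{-1/2}\log n)$, which is the rate for Gaussian empirical measures in $\R^4$ \cite{fournier}. So it exceeds $\omega/2$ with probability at most $e^{-cn^{4/5}}$. The Euclidean operator norm of $\Xi$ is at most $2g\sqrt n$ with high probability. A union bound over a net of $(Cn)^{4d}$ quadruples now gives $\Pr(\Xi\in\mathcal G)\ge1/2$.

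By Gaussian isoperimetry \cite{ledoux}, $\Xi$ is within Frobenius distance $\sqrt{kn}$ of some $\Xi'\in\mathcal G$ with the stated probability. Let $\Gamma e_l$ be the $l$-th column of $\Xi'$.
\end{proof}

Fix $\kappa\in(ag,1)$.

\begin{lemma}\label{lem:adm}
There is $C_0$, independent of $B$, such that with high probability
\[
\|W\|_\op\le3g,\qquad \sum_{j\ge0}\kappa^{-j}\|(aW)^j\|_\op\le C_0,\qquad
\sup_{|A|\le1/T}\ \sum_{j\ge0}\kappa^{-j}\|\one_AW(aW)^j\one_A\|_\op\le\frac1B .
\]
\end{lemma}
\begin{proof}
Bai and Yin \cite{baiyin} proved that $\limsup_n\|W^j\|_\op\le(j+1)g^j$ for each fixed $j$. Use this for $j=1$ and for one large $j$. Submultiplicativity then gives, with high probability, $\|(aW)^j\|_\op\le C\kappa_0^j$ for all $j$, where $\kappa_0<\kappa$. This proves the first two bounds and controls the tail of the third sum.

Now fix $j\ge1$. Take a $\frac12$-net of the unit vectors supported on $A$, for each $A$ with $|A|\le1/T$. Together these nets have at most $\exp(CnT^{-1}\log T)$ points. By Lemma~\ref{lem:split}, with high probability the computation $v,Wv,\dots,W^{j-1}v$ has a $T^{-1/2}$-splitting for every net point $v$. By \eqref{eq:spread}, $\|\one_AW^jv\|=o(1)$ uniformly. So each term of the third sum tends to zero.
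\end{proof}

We call $W$ \emph{admissible} if it satisfies these three bounds. In that case $\|\Delta\|_\op\le5g$ in every splitting.

\subsection{A contraction lemma}

Regard a tuple $X=(X_1,\dots,X_{M'})$ of vectors as the operator $c\mapsto\avg_mc_mX_m$, where $\R^{M'}$ has the normalized inner product. Then
\begin{equation}\label{eq:tuple}
\|X\|_\HS^2=\avg_m\|X_m\|^2,\qquad \|X\|_\op^2\le\frac{\max_m\|X_m\|^2}{M'}+\max_{m\ne m'}|\ip{X_m}{X_{m'}}| .
\end{equation}
The perturbation $\Delta$ acts mainly on the low-rank part of a tuple. The next lemma shows that this part essentially evolves by $aW$, and therefore decays.

\begin{lemma}\label{lem:contract}
Let $W$ be admissible, with a $K$-splitting on $S$. Let $V_0,V_1,\dots$ be finitely many $M'$-tuples in the unit ball of $S$ such that
\[
V_{t+1,m}=\nu_{t,m}\big(aWV_{t,m}+D_{t,m}\,\Delta V_{t,m}+Y_{t,m}\big),\qquad \nu_{t,m}\in[0,1].
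\]
Assume $\|D_{t,m}\|_\infty\le1$, $|\ip{D_{t,m}}{D_{t,m'}}|\le K^{-6}$ for $m\ne m'$, and $\|Y_t\|_\op\le f$, where $f\ge (M')^{-1/2}$. Then
\[
\|\Delta V_t\|_\HS\le C_B(\kappa^t+K^2f).
\]
If all the $V_{0,m}$ are supported on one set $E$ with $|E|\le1/K$, then
\[
\|\Delta V_t\|_\HS\le C\kappa^t+C_BK^2f,\qquad \|\one_EWV_t\|_\HS\le C/B+C_BK^2f+o(1).
\]
\end{lemma}
\begin{proof}
Write $(\Delta y)_i=\ip{\xi_i}y$ with $\xi_i\in S$, so that $\avg_i\|\xi_i\|^2\le K$. Let $A=E\cup\{i:\|\xi_i\|>K\}$, taking $E=\emptyset$ for the first claim. Then $|A|\le2/K\le1/T$.

Let $N(X)$ be the Euclidean norm of the $K^2$ largest singular values of $X$. This is a unitarily invariant norm, and $N(X)\le\min(\|X\|_\HS,K\|X\|_\op)$. Fix $t$ and omit it. Let $V'$ be the truncation of the singular value decomposition of $V$ to $K^2$ terms, and let $V''=V-V'$. The operator $V'$ is obtained from $V$ by an orthogonal projection of rank at most $K^2$ on either side. Hence $V'_m\in S$, $\|V'_m\|\le1$, $\|V'\|_\HS=N(V)$ and $\|\one_AWV'\|_\HS\le N(\one_AWV)$. Also $\|V''\|_\op\le N(V)/K$. Using \eqref{eq:spread} for the last bound, we get
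\begin{equation}\label{eq:three}
\|\Delta V''\|_\HS\le\frac{N(V)}T,\qquad \|\Delta V\|_\HS\le CN(V),\qquad \|\one_A\Delta V'\|_\HS\le N(\one_AWV)+o(1)N(V).
\end{equation}
Let $R_m=\one_{A^c}D_m\Delta V'_m$. Outside $A$ we have $\|\xi_i\|\le K$. So for a unit vector $c$,
\[
\|Rc\|^2\le K^2\avg_i\big\|\avg_mc_mD_m(i)V'_m\big\|^2
=K^2\avg_{m,m'}c_mc_{m'}\ip{D_m}{D_{m'}}\ip{V'_m}{V'_{m'}}
\le K^2\big(f^2+K^{-6}N(V)^2\big).
\]
Thus $N(R)\le K^2f+N(V)/K$.

Define the norm
\[
\tn X=\sum_{j\ge0}\kappa^{-j}\Big(N\big((aW)^jX\big)+B\,N\big(\one_AW(aW)^jX\big)\Big).
\]
Shifting the index, and using admissibility, gives
\[
\tn{aWX}=\kappa\big(\tn X-N(X)-BN(\one_AWX)\big),\qquad \tn X\le C_BN(X),\qquad \tn{\one_AX}\le(C_0+1)N(X).
\]
Split $D_m\Delta V_m=\one_AD_m\Delta V'_m+R_m+D_m\Delta V''_m$. The factors $\nu_m$ multiply the operator on the right by a contraction, which does not increase $\tn\cdot$. Hence
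\[
\tn{V_{t+1}}\le\kappa\tn{V_t}-(\kappa-o(1))N(V_t)-(\kappa B-C_0-1)N(\one_AWV_t)+C_BK^2f .
\]
For $B\ge(C_0+1)/\kappa$ this gives $\tn{V_t}\le\kappa^t\tn{V_0}+C_BK^2f$. We have $\tn{V_0}\le C_B$ always, and $\tn{V_0}\le C_0+1$ if $V_0$ is supported on $E$. Finally $N(V_t)+BN(\one_AWV_t)\le\tn{V_t}$ and $N(V_t)\le1$. The claims follow from \eqref{eq:three} and \eqref{eq:spread}.
\end{proof}

\subsection{Nearly orthogonal orbits}

A family of orbits $x_{t,m}=F^t(x_m)$ is \emph{$\theta$-orthogonal} on a time interval if $|\ip{x_{t,m}}{x_{t,m'}}-q\one_{m=m'}|\le\theta$ for all $m,m'$ and all $t$ in the interval.

\begin{lemma}\label{lem:indep}
Let $\theta\in\{\zeta,\eps\}$, and take a $K$-splitting on $S$. Suppose that $\theta^{-3}$ orbits lie in the unit ball of $S$ and are $\theta$-orthogonal on an interval of length at most $T$. After discarding an $o(1)$ fraction of them, the following hold at each time $t$ of the interval.
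\begin{enumerate}[(i)]
\item $\|\Delta x_{t,m}\|\le\theta^{1/4}$. In particular the law of $Wx_{t,m}$ is within $C\theta^{1/4}$ of $\Normal(0,\sigma^2)$.
\item Let $D_m$ be the slope of $\psi$ between two vectors within $C\theta^{1/4}$ of $Wx_{t,m}$, and let $V_m$ lie in the unit ball of $S$. Then $|\ip{D_m}{D_{m'}}|\le K^{-6}$ for $m\ne m'$, and the tuple $(D_m\Gamma V_m)_m$ has operator norm at most $T^{-40}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:tuple}, $\avg_m\|\Delta x_{t,m}\|^2\le2K\theta$. Markov's inequality gives (i) after discarding a fraction $O(TK\theta^{1/2})$.

For (ii), move $x_{t,m}$ and $x_{t,m'}$ by $O(\theta)$ within $S$ to orthogonal vectors of squared norm $q$. The splitting gives a coupling with a Gaussian vector $(U,U',G,G')$. Here $U,U'$ are independent $\Normal(0,\sigma^2)$ variables within $C\theta^{1/4}$ of $Wx_{t,m},Wx_{t,m'}$, and $G,G'$ are within $\omega$ of $\Gamma V_m,\Gamma V_{m'}$. By Lemma~\ref{lem:slope} and H\"older's inequality,
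\[
\ip{D_m}{D_{m'}}=\Exp\,\psi'(U)\psi'(U')+O(\theta^{1/12}),\qquad
\ip{D_m\Gamma V_m}{D_{m'}\Gamma V_{m'}}=\Exp\,\psi'(U)\psi'(U')GG'+O(\theta^{1/12}).
\]
Both expectations vanish. Indeed $\Exp\,\psi'(U)=\Exp\,U\psi'(U)=0$, and $\Exp[GG'\mid U,U']$ is a polynomial of degree at most two. Now apply \eqref{eq:tuple}.
\end{proof}

To keep curves nearly straight we need a norm that tolerates the corners of a ReLU. For $e\colon[0,1]\to\R^n$ put
\[
[e]^2=\int_0^1\!\!\int_0^1\frac{\|e(s)-e(s')\|^2}{|s-s'|^{3/2}}\,ds\,ds',\qquad |e|_*^2=\Big\|\int_0^1e\Big\|^2+[e]^2 ,
\]
and likewise for scalar functions. Then $\int\|e-\int e\|^2\le[e]^2$, and so $\int\|e\|^2\le|e|_*^2$. Since $|e|_*^2=\avg_i|e_i|_*^2$ is a Hilbert norm, a matrix acts on such functions with its usual operator norm.

\begin{definition}
A point $x$ is \emph{stable} if every Lipschitz curve $y\colon[0,1]\to\R^n$ with $\|y(0)-x\|+|y'|_*\le b^{-3/2}$ satisfies $|(F^t\circ y)'|_*\le b^{1+\eta}|y'|_*$ for all $t\le T$.
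\end{definition}

Applied to straight segments, this says that $F,\dots,F^T$ are $b^{1+\eta}$-Lipschitz on the ball of radius $b^{-3/2}/3$ about $x$.

\begin{proposition}\label{prop:family}
Fix points $x_m,y_m$, $m\le M$, in the unit ball, with orbits $x_{t,m},y_{t,m}$. Outside an event of probability $e^{-cT^2n}$, if $W$ is admissible then the following hold for all $\tau\le t\le T^2$.
\begin{enumerate}[(a)]
\item If each of the two families is $\eps$-orthogonal on $[t-\tau,t]$, then some pair $(x_{t,m},y_{t,m})$ is $\delta/2$-typical.
\item Suppose that the first family is $\eps$-orthogonal on $[t-\tau,t]$. Suppose that for each $m$ the distance $\|x_{r,m}-y_{r,m}\|$ is positive, nondecreasing and at most $2\eps^{1/4}$ for $r\in[t-\tau,t]$. Then some pair $(x_{t,m},y_{t,m})$ has stretch $\lambda+O(T^{-3})$.
\item If the first family is $\eps$-orthogonal on $[t,t+T]$, then some $x_{t,m}$ is stable.
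\end{enumerate}
\end{proposition}
\begin{proof}
The $2M$ orbits up to time $T^2+T$ form a computation. In (c) we use at most $e^{Tn}$ extensions of it. By Lemma~\ref{lem:split}, we may assume that all of them have $K$-splittings. In each part we shift time so that the interval starts at $0$, and we discard orbits as in Lemma~\ref{lem:indep}.

\emph{Part (a).} We have $x_{r+1,m}=aWx_{r,m}+D_{r,m}\Delta x_{r,m}+\psi(\Gamma x_{r,m})$, where $D_{r,m}$ is the slope of $\psi$ between $Wx_{r,m}$ and $\Gamma x_{r,m}$. For $\sigma'=\sigma+O(\eps)$, the function $\psi(\sigma'\,\cdot)$ is odd. Its first Hermite coefficient is $O(\eps)$, because $\Exp Z\psi(\sigma Z)=\sigma\Exp\,\psi'(\sigma Z)=0$. Distinct orbits have correlation $O(\eps)$. Therefore
\[
|\ip{\psi(\Gamma x_{r,m})}{\psi(\Gamma x_{r,m'})}|\le C(\eps^3+\omega)\qquad(m\ne m').
\]
By \eqref{eq:tuple}, Lemma~\ref{lem:contract} applies with $f=C\eps^{3/2}$. It gives $\avg_m\|\Delta x_{\tau,m}\|^2\le C_BK^4\eps^3$. So $\|\Delta x_{\tau,m}\|\le\eps^{4/3}$ for all but an $o(1)$ fraction of the $m$. The same holds for $y_{\tau,m}$. Any $m$ satisfying both bounds gives a $\delta/2$-typical pair.

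\emph{Part (b).} Let $V_{r,m}$ be the unit vector in the direction of $x_{r,m}-y_{r,m}$. Let $D_{r,m}$ be the slope of $\psi$ between $Wx_{r,m}$ and $Wy_{r,m}$. Then
\begin{equation}\label{eq:linear}
V_{r+1,m}=\nu_{r,m}\big(aWV_{r,m}+D_{r,m}\Delta V_{r,m}+D_{r,m}\Gamma V_{r,m}\big)\qquad(r<\tau),
\end{equation}
where $\nu_{r,m}\le1$ is the reciprocal of the stretch. Lemmas~\ref{lem:indep} and~\ref{lem:contract}, with $f=T^{-40}$, give $\|\Delta V_r\|_\HS\le C_BT^{-36}$ for $\tau/2\le r\le\tau$. Hence some $m$ has $\|\Delta V_{r,m}\|\le T^{-20}$ for all these $r$. Apply Lemma~\ref{lem:close}.

\emph{Part (c), Step 1: Jacobians.} For $0\le j\le t\le T$, let $J_m(j,t)$ be the time-ordered product of the matrices $\operatorname{diag}(\phi'(Wx_{r,m}))W$ over $j\le r<t$. We claim that some remaining $m$ satisfies
\begin{equation}\label{eq:regular}
\|J_m(j,t)\|_\op\le\zeta^{-4}\lambda^{t-j},\qquad \|\one_EWJ_m(j,t)\one_E\|_\op\le B^{-1/2}\lambda^{t-j}
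\end{equation}
for all $j,t$ and all $E$ with $|E|\le\zeta^4$. If not, then by pigeonhole $M_0=\zeta^{-3}$ indices violate the same one of the two bounds for the same $j,t$. For these indices we choose test vectors $v_m$ in the unit ball.

If the first bound fails, we use a single test vector. Let $u_m$ be a top right singular unit vector of $J_m(j,t)$. As in Bang's lemma \cite{bang}, choose signs that maximize $\|\sum\pm u_m\|$. Maximality shows that this sum has inner product at least $1$ in absolute value with each $u_m$. Normalize it, and round it to a point $v$ of a fixed $1/(2M_0)$-net of the unit ball. Then $|\ip v{u_m}|\ge1/(2M_0)$. With $v_m=v$, all $M_0$ indices satisfy
\begin{equation}\label{eq:bad1}
\|J_m(j,t)v_m\|>\tfrac12\zeta^{-1}\lambda^{t-j}.
\end{equation}
If the second bound fails, for sets $E_m$, choose $v_m$ in a fixed $\frac12$-net of the unit vectors supported on $E_m$, so that
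\begin{equation}\label{eq:bad2}
\|\one_{E_m}WJ_m(j,t)v_m\|>\tfrac12B^{-1/2}\lambda^{t-j}.
\end{equation}
The union of the $E_m$ has size at most $\zeta\le1/K$.

There are $e^{O(n\log T)}$ possible choices of times, indices and test vectors. For each choice, extend the computation by the vectors $J_m(j,r)v_m$. These are the extensions announced above. Take the splitting for the actual choice, and apply Lemma~\ref{lem:indep} with $\theta=\zeta$ to the $M_0$ orbits. Put $V_{j,m}=v_m$ and
\[
V_{r+1,m}=\frac{\phi'(Wx_{r,m})WV_{r,m}}{\max\big(\lambda,\|\phi'(Wx_{r,m})WV_{r,m}\|\big)} .
\]
These vectors lie in the unit ball and satisfy the recursion \eqref{eq:linear} with $D_{r,m}=\psi'(Wx_{r,m})$. Couple $(Wx_{r,m},\Gamma V_{r,m})$ with a Gaussian pair. Lemma~\ref{lem:slope} and \eqref{eq:lambda0} give
\[
\|\phi'(Wx_{r,m})WV_{r,m}\|\le\lambda+C\zeta^{1/24}+\|\Delta V_{r,m}\| .
\]
Hence $J_m(j,t)v_m=H_m\lambda^{t-j}V_{t,m}$, where $0\le\log H_m\le o(1)+\sum_r\|\Delta V_{r,m}\|$.

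Apply Lemma~\ref{lem:contract} with $f=T^{-40}$. In the first case it gives $\avg_m\log H_m\le C_B$, which contradicts \eqref{eq:bad1}. In the second case it gives $\avg_m\log H_m\le C$ and $\avg_m\|\one_{E_m}WV_{t,m}\|\le C/B$. By Markov's inequality, some $m$ satisfies both bounds up to a factor $3$. This contradicts \eqref{eq:bad2} for large $B$, and proves the claim.

\emph{Part (c), Step 2: curves.} Fix $m$ satisfying \eqref{eq:regular} and Lemma~\ref{lem:indep}(i) with $\theta=\eps$, and omit it from the notation. We prove the bound in the definition of stability by induction on $t$, for all the curves at once. Put $y_r=F^r\circ y$ and $e_r=y_r'$. Let
\[
Y_r(i)=\sup_s|(Wy_r(s)-Wx_r)_i|,\qquad \mu_r(i)=|\phi''|\big([(Wx_r)_i-Y_r(i),\,(Wx_r)_i+Y_r(i)]\big).
\]
For $r<t$, apply the induction hypothesis to $y$ and to the segment from $x_0$ to $y(0)$. It gives $\|Y_r\|\le3g(\|y_r(0)-x_r\|+|e_r|_*)\le Cb^{\eta-1/2}$. By Lemma~\ref{lem:slope}, $\avg_i\mu_r(i)\le C\eps^{1/6}$. So the set $E$ of coordinates where $\mu_r(i)>\zeta^{10}$ for some $r<t$ has $|E|\le\zeta^4$. By Lemma~\ref{lem:compose},
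\[
e_{r+1}=\phi'(Wx_r)We_r+z_r,\qquad |\one_Ez_r|_*\le C|\one_EWe_r|_*,\qquad |\one_{E^c}z_r|_*\le C\zeta^{10}|e_r|_* .
\]
Thus $e_l=J(0,l)e_0+\sum_{r<l}J(r+1,l)z_r$ for $l\le t$. Put $\alpha_l=\lambda^{-l}|e_l|_*$ and $\alpha'_l=\lambda^{-l}|\one_EWe_l|_*$. From \eqref{eq:regular},
\[
\alpha_l\le\zeta^{-4}\alpha_0+C\sum_{r<l}\big(\zeta^{-4}\alpha'_r+\zeta^6\alpha_r\big),\qquad
\alpha'_l\le C\zeta^{-4}\alpha_0+C\sum_{r<l}\big(B^{-1/2}\alpha'_r+\zeta^6\alpha_r\big).
\]
So $h_l=\alpha'_l+\zeta^5\alpha_l$ satisfies $h_l\le C\zeta^{-4}\alpha_0+CB^{-1/2}\sum_{r<l}h_r$. The discrete Gr\"onwall inequality gives $\alpha_t\le C\zeta^{-9}\exp(CB^{-1/2}T)\,\alpha_0$. This is at most $b^\eta\alpha_0$ when $B$ is large, which completes the induction.
\end{proof}

\subsection{The first layers}

\begin{lemma}\label{lem:start}
With high probability $W$ is admissible, $c|s-s'|\le\|\gamma_0(s)-\gamma_0(s')\|\le2|s-s'|$, and the following hold for all $s,s'\in[0,1]$ and $t\le T^2$.
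\begin{enumerate}[(i)]
\item The pair $(\gamma_t(s),\gamma_t(s'))$ is $\delta$-typical. If $t\ge\tau$, then $\|\gamma_t(s)\|^2=q+O(\delta)$.
\item Suppose $|s-s'|\ge e^{-T^2}$ and the two orbits have stayed within $\eps^{1/4}$ of each other up to time $t$. Then their stretch at time $t$ is at least $c$. If $t\ge2\tau$, it is within $1/T$ of $\lambda$.
\item If $t\ge\tau$, then $\gamma_t(s)$ is within $b^{-2}$ of a stable point.
\end{enumerate}
\end{lemma}
\begin{proof}
Except with probability $e^{-cn}$ we have $\|w\|\le2$, a positive fraction of the coordinates have $w_i,\beta_i\ge1$, and a positive fraction have $w_i,\beta_i\in[c,2c]$. For small $c$ this gives the bounds on $\gamma_0(s)-\gamma_0(s')$, and also $\|\gamma_0(s)\|\ge c$ for all $s$.

Take a grid of mesh $e^{-T^3}$ and condition on $w,\beta$. By Lemma~\ref{lem:split} and a union bound, with high probability the orbits of every two grid points have an $\omega^2$-splitting. Lemmas~\ref{lem:close} and~\ref{lem:far} then give (i) and (ii) on the grid, with room to spare in each bound. Rounding to the grid changes an orbit by at most $e^{-T^3}C^{T^2}$. The distances in (ii) are at least $e^{-CT^2}$. So (i) and (ii) hold everywhere.

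For (iii), fix a grid point $s$ and a time $t\ge\tau$. Take $M$ independent copies of $\gamma_0(s)$ and run them with the same $W$. Except with probability $e^{-cn^{4/5}}$, their initial norms are at least $c$, their initial inner products are at most $\omega$ in absolute value, and their orbits have an $\omega^2$-splitting. By Lemma~\ref{lem:far} they are then $\eps$-orthogonal on $[t,t+T]$. Let $\pi(W)$ be the conditional probability that $\gamma_t(s)$ is not stable, and put $\pi(W)=0$ if $W$ is not admissible. Proposition~\ref{prop:family}(c) gives $\Exp\,\pi(W)^M\le e^{-cn^{4/5}}$. By Jensen's inequality, $\Exp\,\pi(W)\le e^{-\sqrt n}$. A union bound over the grid and over $t$ finishes the proof.
\end{proof}

\subsection{Induction over the depth}

Fix an $e^{-T^{3/2}}$-net of the unit ball. On each segment between two net points, fix a grid of the same mesh. There are at most $e^{3T^{3/2}n}$ lists of $2M$ grid points on a common segment. So with high probability Proposition~\ref{prop:family} holds for all these lists, and Lemma~\ref{lem:start} holds. We assume both from now on. \emph{The rest of the proof of the theorem is deterministic.}

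For an interval $I$, let $\gamma_t^I$ be $\gamma_t|_I$, reparametrized affinely by $[0,1]$. Its \emph{chord} is $\ell_t(I)=\|\gamma_t^I(1)-\gamma_t^I(0)\|$ and its \emph{roughness} is $\rho_t(I)=[(\gamma_t^I)']$. The curve stays within $\rho_t(I)$ of the segment joining its ends. A change of variables gives
\[
\rho_t(I)^2=|I|^{3/2}\iint_{I\times I}\frac{\|\gamma_t'(s)-\gamma_t'(s')\|^2}{|s-s'|^{3/2}}\,ds\,ds' .
\]
Hence, for nonoverlapping intervals $J\subset I$ with $|J|\le h|I|$,
\begin{equation}\label{eq:zoom}
\sum_{J:\ \rho_t(J)>r}|J|\le h^{5/2}r^{-2}\rho_t(I)^2\,|I| .
\end{equation}

Put $t_k=3\tau+kT$. Fix an integer $p\ge6$, independent of $n$, such that
\begin{equation}\label{eq:p}
2b^{-1.2p}\,b^{1.01(p+6)}(3g)^T\le b^{-4}.
\end{equation}

\begin{proposition}\label{prop:tree}
There are finite families of nonoverlapping closed intervals, the \emph{nodes of generation} $k=0,1,2,\dots$, each node lying in a node of the previous generation. A node of generation $0$ has length $b^{-2+o(1)}$, and a child has $b^{-1+o(1)}$ times the length of its parent. The unions $A_k$ of the generations satisfy
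\begin{equation}\label{eq:measure}
|A_0|\ge1-b^{-0.005},\qquad |A_{k+1}|\ge(1-b^{-0.005})|A_k| .
\end{equation}
Every node $I$ of generation $k$ satisfies:
\begin{enumerate}[label=(N\arabic*)]
\item $\ell_{t_k}(I)=b^{-2+o(1)}$, and $|\ell_{t+1}(I)/\ell_t(I)-\lambda|\le1/T$ for $t_k-\tau\le t<t_k$;
\item $\rho_t(I)\le b^{-2.2}$ for $t_k-\tau\le t\le t_k$;
\item $\rho_{t_{k-p}}(I)\le b^{-1.2p}$ if $k\ge p$.
\end{enumerate}
Moreover, the points of $A_{k+1}$ satisfy (D1)--(D3) and \eqref{eq:orth} below.
\end{proposition}
\begin{proof}
Divide $[0,1]$ into $\lceil b^2\rceil$ equal intervals. They satisfy (N1) by Lemma~\ref{lem:start}. By Lemma~\ref{lem:compose}, $\rho_t([0,1])\le C^{t+1}=b^{o(1)}$ for $t\le t_0$. By \eqref{eq:zoom}, the intervals violating (N2) have total length at most $b^{-0.6+o(1)}$. The others form generation $0$. \emph{Stage $k$} produces generation $k+1$ in three steps.

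\emph{Step 1: subdivision.} Divide each node $I$ of generation $k$ into $\lceil b^3\ell_{t_k}(I)\rceil$ equal parts. Shorten each part on the right by the fraction $b^{-0.01}$, and call the resulting closed intervals \emph{candidates}. Let $\bar e_t$ be the mean of $\gamma_t'$ on $I$. Delete a candidate if, for some $t\in[t_k-\tau,t_k]$, it lies in a subinterval of $I$ on which the mean of $\|\gamma_t'-\bar e_t\|$ exceeds $b^{-0.1}\|\bar e_t\|$. By (N1) and (N2), this mean over all of $I$ is at most $b^{-0.2+o(1)}\|\bar e_t\|$. By the Hardy--Littlewood maximal inequality, we delete at most a fraction $b^{-0.1+o(1)}$ of $I$.

Let $s$ lie in a remaining candidate $J$, and let $s'\in I$ satisfy $|s-s'|\ge b^{-0.01}|J|$. We say that this pair is \emph{tracked from stage $k$}. The two endpoints of $J$ are such a pair, and so are any two points of different remaining candidates in $I$. Averaging over the convex hull of $J$ and $s'$ gives
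\[
\|\gamma_t(s)-\gamma_t(s')\|=\big(1+O(b^{-0.09})\big)\,|s-s'|\,\|\bar e_t\|\qquad(t_k-\tau\le t\le t_k).
\]
So during these times the distance of the pair lies between $b^{-3.02}$ and $b^{-1}$. By (N1) it grows by a factor of at least $\sqrt\lambda$ in each step.

\emph{Step 2: dynamics.} A point \emph{survives} if it lies in a candidate that has not been deleted. For $t=t_k,\dots,t_{k+1}-1$ in turn, we delete candidates so that (D1) and (D2) hold. We then delete more so that (D3) holds.
\begin{enumerate}[label=(D\arabic*)]
\item If surviving points $s,s'$, possibly equal, lie in one node of generation $\max(k-6,0)$, then $(\gamma_t(s),\gamma_t(s'))$ is $\delta$-typical.
\item Suppose a surviving pair is tracked from a stage $j\in[k-3,k]$, and its distance has been at most $\eps^{1/4}$ throughout $[t_j,t]$. Then its stretch at time $t$ is within $1/T$ of $\lambda$.
\item For each surviving $s$, the point $\gamma_{t_k}(s)$ is within $b^{-2}$ of a stable point.
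\end{enumerate}
Once (D3) holds, (N1), (N2) and stability show that every node $I$ of generation $k$ with a surviving point satisfies
\begin{equation}\label{eq:size}
|(\gamma_t^I)'|_*\le b^{-1+\eta+o(1)}\qquad(t_k\le t\le t_{k+1}).
\end{equation}

For $k<p+6$ nothing needs to be deleted, by Lemma~\ref{lem:start}. Part (ii) of that lemma applies to a pair tracked from stage $j$, because the pair stayed close before time $t_j$. This follows from the Lipschitz bound on $F$ up to time $t_0$, and from \eqref{eq:size} at the earlier stages.

Now let $k\ge p+6$. Fix a node $I^*$ of generation $k-6$, and call its children \emph{clusters}. Suppose that (D1) and (D2) have been arranged at all times before $t$, where $t_k\le t\le t_{k+1}$. We claim that surviving points $s,s'\in I^*$ satisfy, for $t_{k-1}\le r\le t$,
\begin{equation}\label{eq:orth}
\|\gamma_r(s)\|^2=q+O(\delta),\qquad \ip{\gamma_r(s)}{\gamma_r(s')}=O(\delta)\ \text{ if $s,s'$ lie in different clusters.}
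\end{equation}
The first statement follows from (D1) and Lemma~\ref{lem:far}, and it holds at all times from $\tau$ to $t$. For the second, the pair is tracked from stage $k-6$, and (D1) has applied to it at every stage so far. By Step 1 and (D2), its distance crosses $\eps^{1/4}$ before time $t_{k-2}$. Lemma~\ref{lem:far} gives the claim $\tau$ steps later.

Next we replace true orbits by orbits from a net segment. By (N3) for $I^*$, at time $t_{k-6-p}$ the image of each $s\in I^*$ is within $2b^{-1.2p}$ of a grid point on one common net segment. Call the orbit of that grid point the \emph{model orbit} of $s$. If $s$ survives, then by (D3) each of the stages $k-6-p,\dots,k-1$ multiplies the error by at most $b^{1.01}$. Stage $k$ multiplies it by at most $(3g)^T$. By \eqref{eq:p}, the model orbit stays within $b^{-4}$ of the true orbit up to time $t_{k+1}$. This takes fewer than $T^2$ steps. By \eqref{eq:orth}, model orbits of surviving points in different clusters are $\eps$-orthogonal on $[t_{k-1},t]$.

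To arrange (D1) at time $t$, take a maximal collection of violating pairs in $I^*$ such that no cluster meets two of the pairs. Suppose it contained $M$ pairs. The model orbits of the first members would be $\eps$-orthogonal, and so would those of the second members. By Proposition~\ref{prop:family}(a), one model pair would be $\delta/2$-typical. The corresponding true pair would be $\delta$-typical, a contradiction. So the collection meets fewer than $2M$ clusters. Delete all candidates in these clusters. By maximality, no violating pair survives.

A pair violating (D2) lies within one cluster. On $[t-\tau,t]$ its distance is at least $b^{-3.02}$ and grows by a factor of at least $\sqrt\lambda$ in each step. The model error $b^{-4}$ is negligible in comparison. By Proposition~\ref{prop:family}(b), fewer than $M$ clusters contain such a pair. After the last time step, \eqref{eq:orth} holds up to $t_{k+1}$. By Proposition~\ref{prop:family}(c), fewer than $M$ clusters contain a point violating (D3). We delete the candidates in these clusters too. Altogether Step 2 deletes at most a fraction $(3T+1)Mb^{-1+o(1)}=b^{-1+o(1)}$ of $I^*$.

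\emph{Step 3: roughness.} Delete the candidates that violate (N2) or (N3) as nodes of generation $k+1$. By \eqref{eq:zoom} and \eqref{eq:size}, the first kind occupy at most a fraction
\[
b^{-2.5+4.4-2+2\eta+o(1)}\le b^{-0.07}
\]
of their parent. By \eqref{eq:zoom} and (N2), the second kind occupy at most a fraction $b^{-2.5p+2.4p+o(1)}$ of their ancestor of generation $k+1-p$.

The remaining candidates form generation $k+1$. The endpoints of each are a surviving tracked pair, at distance $(1+o(1))b^{-3}$ at time $t_k$. By (D2), the chord at time $t_{k+1}$ lies between $cb^{-2}$ and $Cb^{-2}$, and (N1) holds. In particular, the errors in (N1) do not accumulate.

Adding up the losses gives $|A_k|-|A_{k+1}|\le2b^{-0.01}|A_{\max(k-p,0)}|$. By \eqref{eq:measure} at the earlier stages, $|A_{\max(k-p,0)}|\le2|A_k|$. This proves \eqref{eq:measure} at stage $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
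Let $L\ge n$, and choose $k$ with $t_k\le L<t_{k+1}$. Since $L/T\to\infty$, we have $b^k=\lambda^{(1+o(1))L}$. A node $J$ of generation $k+1$ therefore has length $\lambda^{-(1+o(1))L}$.

Let $S_L$ consist of the points $s$ of these nodes at which $\gamma_L$ and $\gamma_{t_{k+1}}$ are differentiable and $\|\gamma'_{t_{k+1}}(s)\|\ge\ell_{t_{k+1}}(J)/(2|J|)$. By (N1), (N2) and Chebyshev's inequality, this excludes at most a fraction $b^{-0.4+o(1)}$ of each node. By \eqref{eq:measure},
\[
|S_L|\ge(1-b^{-0.005})^{k+3}\ge\big(1-e^{-n^{c_0}}\big)^L .
\]
Part (i) follows from (D1) with $s=s'$ and from \eqref{eq:orth}. For (ii), the Lipschitz bound on $F$ and (D3) at the stages $0,\dots,k$ give
\[
\|\gamma_L'(s)\|\ge(3g)^{-T}\|\gamma'_{t_{k+1}}(s)\|\ge\lambda^{(1-o(1))L},\qquad
\Lip(F^L;\gamma_0(s))\le(3g)^{t_0}b^{(1+\eta)(k+1)}=\lambda^{(1+\eta+o(1))L}.
\]
Since $\|\gamma_L'(s)\|\le2\Lip(F^L;\gamma_0(s))$, both quantities satisfy both bounds. The last statement of the theorem follows by summing $1-|S_L|\le Le^{-n^{c_0}}$ over $L$.
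\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The curve $\gamma_L$ lies in the unit ball. So a linear piece of $\gamma_L$ whose interior meets $S_L$ has parameter length at most $2\lambda^{-(1-o(1))L}$. Since $|S_L|=e^{-o(L)}$, there are at least $\lambda^{(1-o(1))L}$ pieces. The vector $u$ is independent of the curves. Almost surely it is orthogonal to none of their countably many jumps in slope. This proves (i).

For (ii), keep $k$ as above and fix an integer $m$. Call a node of generation $k-6$ \emph{rich} if at least $3m$ of its children meet $A_{k+1}$. We have $|A_{k+1}|\ge|A_{k-6}|/2$, and children have relative length $o(1)$. So the rich nodes have total length at least $|A_{k-6}|/3$, and there are at least $\lambda^{(1-o(1))L}$ of them.

In each rich node choose $3m$ points of $A_{k+1}$ in different children. By \eqref{eq:orth}, the values of $\Phi_L$ at these points are jointly Gaussian over $u$, with covariance $2q\,\mathrm{Id}+O(\delta)$. Group them into $m$ consecutive triples. With probability at least $1-(1-c')^m-o(1)$, where $c'=c'(q,\eps_0)>0$, the middle value of some triple exceeds both others by more than $2\eps_0$. In that case no affine function is within $\eps_0$ of $\Phi_L$ on the node. By Markov's inequality this happens in at least half of the rich nodes, except with probability $2(1-c')^m+o(1)$. Since $m$ is arbitrary, the lower bound follows.

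Finally, by \eqref{eq:size}, with high probability $\Phi_L$ varies by at most $C\sqrt n\,b^{-0.9}=o(1)$ on each node of generation $k+1$. There are at most $\lambda^{(1+o(1))L}$ such nodes, and they cover $S_L$. Interpolate $\Phi_L$ linearly between their endpoints.
\end{proof}

\section{Conclusion}

For every gain above one, a finite weight-tied network has the pre-activation law and the Lyapunov exponent of infinite-width theory, at typical inputs, up to stretched-exponential depth. Its number of linear regions and its minimal linear complexity grow exponentially at all depths, although the number of parameters is fixed.

Several questions remain open. We expect the true time scale for typical inputs to be $e^{cn}$. We have not shown that a set of inputs of positive measure stays chaotic forever, and we have no matching upper bound on the regions outside $S_L$. Random biases in the shared layer, continuous time, and the unpaired ReLU at He scaling, where $\lambda=1$, are not covered.

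\begin{thebibliography}{99}
\bibitem{montufar} G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio, ``On the number of linear regions of deep neural networks,'' NeurIPS, 2014.
\bibitem{telgarsky} M.~Telgarsky, ``Representation benefits of deep feedforward networks,'' arXiv:1509.08101, 2015.
\bibitem{hr1} B.~Hanin and D.~Rolnick, ``Complexity of linear regions in deep networks,'' ICML, 2019.
\bibitem{kjk} J.~Kogan, H.~Jananthan, and J.~Kepner, ``Complexity of one-dimensional ReLU DNNs,'' arXiv preprint, December 2025.
\bibitem{oh} R.~\"Ozkan and C.~Hirsch, ``Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas,'' arXiv:2609.32695, 2026.
\bibitem{hr2} B.~Hanin and D.~Rolnick, ``Deep ReLU networks have surprisingly few activation patterns,'' NeurIPS, 2019.
\bibitem{cpss} V.~Chatziafratis, I.~Panageas, C.~Sanford, and S.~A.~Stavroulakis, ``On scrambling phenomena for randomly initialized recurrent networks,'' NeurIPS, 2022.
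\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli, ``Exponential expressivity in deep neural networks through transient chaos,'' NeurIPS, 2016.
\bibitem{raghu} M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein, ``On the expressive power of deep neural networks,'' ICML, 2017.
\bibitem{scs} H.~Sompolinsky, A.~Crisanti, and H.-J.~Sommers, ``Chaos in random neural networks,'' \emph{Phys. Rev. Lett.}, vol.~61, p.~259, 1988.
\bibitem{mss} L.~Molgedey, J.~Schuchhardt, and H.~G.~Schuster, ``Suppressing chaos in neural networks by noise,'' \emph{Phys. Rev. Lett.}, vol.~69, p.~3717, 1992.
\bibitem{clark} D.~G.~Clark, ``Lyapunov spectrum of random neural networks,'' arXiv:2610.12426, 2026.
\bibitem{wangdai} H.~A.~Wang and W.~P.~Dai, ``Full Lyapunov spectra of random neural networks, Part I: Finite-time and asymptotic theory,'' arXiv:2610.14922, 2026.
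\bibitem{moynot} O.~Moynot and M.~Samuelides, ``Large deviations and mean-field theory for asymmetric random recurrent neural networks,'' \emph{Probab. Theory Related Fields}, vol.~123, 2002.
\bibitem{bolthausen} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol.~325, 2014.
\bibitem{bayati} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.
\bibitem{liwei} G.~Li and Y.~Wei, ``A non-asymptotic framework for approximate message passing in spiked models,'' arXiv:2208.03313, 2022.
\bibitem{dolgopyat} D.~Dolgopyat, ``Limit theorems for partially hyperbolic systems,'' \emph{Trans. Amer. Math. Soc.}, vol.~356, 2004.
\bibitem{backhausz} \'A.~Backhausz and B.~Szegedy, ``On the almost eigenvectors of random regular graphs,'' \emph{Ann. Probab.}, vol.~47, 2019.
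\bibitem{peres} Y.~Peres and W.~Schlag, ``Two Erd\H{o}s problems on lacunary sequences: chromatic number and Diophantine approximation,'' \emph{Bull. Lond. Math. Soc.}, vol.~42, 2010.
\bibitem{fournier} N.~Fournier and A.~Guillin, ``On the rate of convergence in Wasserstein distance of the empirical measure,'' \emph{Probab. Theory Related Fields}, vol.~162, 2015.
\bibitem{ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{baiyin} Z.~D.~Bai and Y.~Q.~Yin, ``Limiting behavior of the norm of products of random matrices and two problems of Geman--Hwang,'' \emph{Probab. Theory Related Fields}, vol.~73, 1986.
\bibitem{bang} T.~Bang, ``A solution of the `plank problem','' \emph{Proc. Amer. Math. Soc.}, vol.~2, 1951.
\bibitem{bourdaud} G.~Bourdaud and Y.~Meyer, ``Fonctions qui op\`erent sur les espaces de Sobolev,'' \emph{J. Funct. Anal.}, vol.~97, pp.~351--360, 1991.
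\end{thebibliography}

\appendices

\section{Gaussian and Sobolev Estimates}\label{app}

\subsection{Slopes near a Gaussian variable}

\begin{lemma}\label{lem:slope}
Let $U$ be Gaussian with variance at least $c$. Let $Y\ge0$ be any variable on the same space with $\|Y\|_{L^2}\le r$. Then $\Exp\,|\phi''|([U-Y,U+Y])\le Cr^{2/3}$. If $H,H'$ are within $r$ of $U$ in $L^2$, the slope $D$ of $\phi$ between them satisfies
\[
\|D-\phi'(U)\|_{L^2}\le Cr^{1/3},\qquad \|D-\phi'(U)\|_{L^4}\le Cr^{1/6}.
\]
\end{lemma}
\begin{proof}
The density of $U$ is bounded, so $\Exp\,|\phi''|([U-y,U+y])\le Cy$ by Fubini's theorem. Also $\Pr(Y>y)\le r^2/y^2$. Take $y=r^{2/3}$. For the second claim take $Y=|H-U|+|H'-U|$. Then $|D-\phi'(U)|$ is at most $1$ and at most $|\phi''|([U-Y,U+Y])$.
\end{proof}

\subsection{Close pairs}

Put $\lambda_0^2=g^2\Exp\,Z^2\phi'(\sigma Z)^2$ and $\lambda_1=gq^{-1/2}\Exp\,\phi(\sigma Z)Z\phi'(\sigma Z)$. Since $\phi'(h)^2$ is nonincreasing in $|h|$, Chebyshev's association inequality gives $\lambda_0\le\lambda$. The Cauchy--Schwarz inequality gives $0<\lambda_1<\lambda_0$; equality would force $\phi$ to be a power function. Suppose $(U,G)$ is centered Gaussian with variances $\sigma^2,g^2$ and correlation $\chi$. Regressing $G$ on $U$ gives
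\begin{equation}\label{eq:lambda0}
\Exp\,\phi'(U)^2G^2=\chi^2\lambda_0^2+(1-\chi^2)\lambda^2\in[\lambda_0^2,\lambda^2],\qquad q^{-1/2}\Exp\,\phi(U)\phi'(U)G=\lambda_1\chi .
\end{equation}

\begin{lemma}\label{lem:close}
Take a splitting on $S$, and $x\ne y$ in the unit ball of $S$ with $\|x\|\ge c$. Let $v=(x-y)/\|x-y\|$, and suppose that $\|x-y\|$, $\|\Delta x\|$ and $\|\Delta v\|$ are at most $T^{-20}$. Then the stretch of $(x,y)$ is bounded below by a positive constant. Suppose further that these hypotheses and $|\|x\|^2-q|\le T^{-20}$ hold at $\tau/2$ consecutive times along two orbits. Then the stretch at the last of these times is $\lambda+O(T^{-3})$.
\end{lemma}
\begin{proof}
Couple $(Wx,Wv)$ within $O(T^{-20})$ to a Gaussian pair $(U,G)$ with variances $g^2\|x\|^2,g^2$ and correlation $\chi=\ip xv/\|x\|$. By Lemma~\ref{lem:slope},
\[
\frac{F(x)-F(y)}{\|x-y\|}=\phi'(U)G+O(T^{-3}),\qquad F(x)=\phi(U)+O(T^{-20})
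\]
in $L^2$. Regressing $G$ on $U$ shows that $\Exp\,\phi'(U)^2G^2$ is bounded below, which is the first claim. Under the further hypotheses, \eqref{eq:lambda0} shows that the next value $\chi'$ of $\chi$ satisfies $|\chi'|\le(\lambda_1/\lambda_0)|\chi|+O(T^{-3})$. So $\chi=O(T^{-3})$ at the last time, and \eqref{eq:lambda0} gives the stretch.
\end{proof}

\subsection{Distant pairs}

\begin{lemma}\label{lem:far}
Let $x_t,y_t$ be orbits in the unit ball with $\|x_0\|,\|y_0\|\ge c$. Suppose that $(x_t,y_t)$ is $\delta$-typical for all $t<t'$. Let $r_t$ be the cosine of the angle between $x_t$ and $y_t$. The following hold for $t\le t'$, with constants independent of $t'$.
\begin{enumerate}[(i)]
\item The norms stay bounded below, and their squares equal $q+O(\delta)$ for $t\ge\tau$.
\item $|r_t|\le|r_0|+Ct\delta$.
\item If the squared norms equal $q+O(\delta)$ from the start and $\eps^{1/4}\le\|x_0-y_0\|=o(1)$, then $r_t=O(\delta)$ for $t\ge\tau$.
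\end{enumerate}
\end{lemma}
\begin{proof}
Typicality gives $\|x_{t+1}\|^2=Q(\|x_t\|^2)+O(\delta)$. Part (i) follows because $q$ attracts $(0,\infty)$, $Q'(q)<1$, and $\log(1/\delta)=o(\tau)$. By the Hermite expansion, applying odd functions to two centered Gaussian variables does not increase their absolute correlation. This gives (ii).

In (iii) we have $r_{t+1}=\Psi(r_t)+O(\delta)$ and $1-r_0\ge c\eps^{1/2}$, which is much larger than $\delta$. Since $\Psi'(1)=\lambda^2>1$, the gap $1-r_t$ grows geometrically until it reaches a small constant. By \eqref{eq:Psi}, $|\Psi(r)|\le|r|\,(p_1+(1-p_1)r^2)$ with $p_1<1$. So from then on $|r_t|$ decreases geometrically to $O(\delta)$ and stays there. Both phases take $O(\log T)$ steps.
\end{proof}

\subsection{Composition with the activation}

\begin{lemma}\label{lem:compose}
Let $f\colon[0,1]\to[h-Y,h+Y]$ be Lipschitz with $|f'|_*<\infty$. Then
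\[
|(\phi\circ f)'-\phi'(h)f'|_*\le C\,|\phi''|([h-Y,h+Y])\,|f'|_* .
\]
In particular, $|(\phi\circ f)'|_*\le C|f'|_*$.
\end{lemma}
\begin{proof}
Bourdaud and Meyer \cite{bourdaud} proved that $\|\,|f|\,\|_{H^s(\R)}\le C_s\|f\|_{H^s(\R)}$ for $0<s<3/2$. By extension, the same holds on $[0,1]$. There the $H^{5/4}$ norm is equivalent to $\|f\|_{L^2}+|f'|_*$. If $f$ takes the value $z$, then $\|f-z\|_{L^2}\le|f'|_*$. Hence the derivatives of $(f-z)_+$ and $(z-f)_+$ have $|\cdot|_*$-norm at most $C|f'|_*$. If $f$ does not take the value $z$, this bound is trivial. Now differentiate the identity
\[
\phi(f)-\phi(h)-\phi'(h)(f-h)=\int_{(h,h+Y]}(f-z)_+\,\phi''(dz)+\int_{[h-Y,h]}(z-f)_+\,\phi''(dz)
\]
and apply Minkowski's integral inequality.
\end{proof}

\end{document}
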